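# THE EXACT WORST-CASE COST OF RATE OSCILLATION FOR INDICATOR MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the rare event that an indicator Markov chain on $\{0,1\}^n$ makes at least $\mu n$ transitions by a fixed time. The total transition rate lies in a known positive band, and the individual rates are accessed through evaluations. We determine the best worst-case efficiency ratio of an unbiased estimator with subexponential work per replication. We also determine the exact exponent of the worst-case cost when arbitrary algorithms are allowed. For bands bounded away from zero, it follows that the oscillation condition of Giesecke and Shkolnik is necessary for any estimator with subexponential expected work to be logarithmically efficient throughout the band. For time-homogeneous chains in a constant band $[\alpha,\beta]$, their Poisson scheme has the optimal variance exponent exactly when $2\beta-\alpha\le 1$.

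## 1 INTRODUCTION

An indicator Markov chain $M$ records which of $n$ components have experienced an event, such as a default or a failure. We identify a state in $\{0,1\}^n$ with a set $B\subseteq\{1,\dots,n\}$ and call $|B|$ its level. The chain starts at $\emptyset$ and adds component $i\notin B$ at rate $p^i(t,B)$. Write $p=\sum_i p^i$ for the total rate, $C_t=|M_t|$ for the event count and $S_j$ for the event times. With the horizon scaled to one, the quantity of interest is
$$y=\mathbb P(C_1\ge k),\qquad k=\lceil\mu n\rceil,\quad \mu\in(0,1).$$

Giesecke and Shkolnik (2010) estimate $y$ by an importance sampling (IS) scheme under which $C$ is a Poisson process of rate $k$. Suppose that $p/k$ ranges over $[a_n,b_n]$ with $\limsup b_n<1$, and let $\varphi(v)=v-1-\log v$. Their Theorem 1 states that the scheme is logarithmically efficient if
$$\varphi(b_n)/\varphi(a_n)\to1. \tag{1}$$
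Its appeal is that it assumes nothing about the chain beyond a band for the total rate. They also suggest that the band could be allowed to depend on the level. We determine how much can be achieved from such information, by any method that evaluates the rates.

For a constant band $0<\alpha<\beta<1$, the results are as follows.

- Among unbiased estimators $Y$ with subexponential work per replication, the best worst-case value of the ratio $\log\mathbb E[Y^2]/\log y$ is asymptotically $1+\varphi(\beta)/\varphi(\alpha)$. Logarithmic efficiency would require the value 2. The best worst-case relative variance is $e^{\Delta n+o(n)}$, where $\Delta=\mu(\varphi(\alpha)-\varphi(\beta))$ (Theorem 1).
- For arbitrary algorithms, the worst-case cost of a constant-factor estimate is $e^{\Delta n+o(n)}$ if the rates may depend arbitrarily on time. For time-homogeneous chains it is $e^{\chi n+o(n)}$, with an explicit $\chi\in(0,\Delta)$ (Theorem 2). On that class, averaging independent subexponential replications is therefore an exponentially suboptimal way to reach bounded relative mean square error.
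- The Poisson scheme attains the exponent $\Delta$ on time-homogeneous chains if and only if $2\beta-\alpha\le1$. It never does so on the full class (Theorem 3).

Theorems 1 and 2 are proved for level-dependent bands.

Later work on these chains gives efficient schemes under structural or technical conditions. Deng, Giesecke, and Lai (2012) add resampling. Djehiche, Hult, and Nyquist (2016) add a constant to the total rate and prove asymptotic optimality for effectively one-dimensional models. The measure change in §3.1 is theirs. Chatterjee and Diaconis (2018) find the sample size needed by a given proposal, and Cérou, Héas, and Rousset (2022) optimize one proposal against a convex class of targets. Our lower bounds allow the method to adapt to the chain and to inspect states it never simulates. They therefore cover splitting, particle methods and signed estimators as well as IS. We know of no earlier matching bounds for these chains.

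Throughout, $\mu$ is fixed and limits are taken as $n\to\infty$. The rates are measurable in $t\ge0$, and $p^i(t,B)>0$ exactly when $i\notin B$.

## 2 RARE EVENT REGIME

### 2.1 Rate Bands and Estimators

**Condition 1.** The functions $\alpha,\beta:[0,1]\to(0,\infty)$ are continuous, $\alpha\le\beta$, and $\int_0^1dz/\beta(z)>1$.

We assume Condition 1 from now on. Put $\alpha_j=\alpha(\min(j/k,1))$ and define $\beta_j$ likewise. Let $\mathcal M_n$ be the class of chains with
$$k\alpha_{|B|}\le p(t,B)\le k\beta_{|B|}\qquad\text{for all } t\ge0 \text{ and } |B|<n. \tag{2}$$
Let $\mathcal H_n\subset\mathcal M_n$ consist of the time-homogeneous chains.

An estimator is a randomized algorithm that knows $n,\mu,\alpha,\beta$. A *query* at $(t,B)$ returns all the $p^i(t,B)$ together with $\int_0^tp(s,B)\,ds$. The estimator makes an almost surely finite number $N$ of adaptively chosen queries, including any pilot runs, and returns a real number $Y$. Other computation is free.

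An estimator is *unbiased* on a class $\mathcal C$ if $\mathbb E[Y]=y$ for every chain in $\mathcal C$. Its worst-case performance is measured by
$$V_n(\mathcal C)=\sup_{\mathcal C}\frac{\mathbb E[Y^2]}{y^2},\qquad \rho_n(\mathcal C)=\inf_{\mathcal C}\frac{\log\mathbb E[Y^2]}{\log y}.$$
It has *subexponential work* if, for every $\eta>0$,
$$n^{-1}\log\sup_{\mathcal C}\mathbb P(N>e^{\eta n})\to-\infty. \tag{3}$$
This holds if $N\le e^{o(n)}$, and also if $N$ is dominated by a Poisson variable of subexponential mean.

The *cost* $\kappa_n(\mathcal C)$ is the infimum of $1+\sup_{\mathcal C}\mathbb E[N]$ over all estimators, biased or not, that satisfy $\mathbb P(|Y-y|\le y/2)\ge2/3$ throughout $\mathcal C$.

### 2.2 Birth Process Asymptotics

Let $E_0,E_1,\dots$ be independent standard exponential variables. For a positive vector $r=(r_0,\dots,r_{k-1})$, define
$$h(r)=\mathbb P\Big(\sum_{j<k}\frac{E_j}{r_j}\le k\Big),\qquad \Lambda(r,c)=\sum_{j<k}\log\Big(1+\frac c{r_j}\Big)-ck,\qquad J(r)=\max_{c\ge0}\Lambda(r,c).$$
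Thus $h(r)$ is the value of $y$ for a birth process with rates $kr_j$. The maximizer $c$ lies in $[0,1]$.

**Lemma 1.** Uniformly over vectors with entries in a fixed compact subset of $(0,\infty)$,
$$h(r)\le e^{-J(r)}\le O(\sqrt k)\,h(r).$$

*Proof.* Let $c$ be the maximizer and put $U=\sum_jE_j/(r_j+c)$. Exponential tilting gives
$$h(r)=e^{-J(r)}\,\mathbb E[e^{c(U-k)};\,U\le k],$$
which proves the first inequality. The variance of $U$ is of order $k$. By the Berry–Esseen theorem, the normal approximation to its distribution function has error $O(k^{-1/2})$.

If $c>0$, then $\mathbb E[U]=k$. Hence $\mathbb P(k-a\le U\le k)\ge k^{-1/2}$ for a sufficiently large constant $a$ and all large $k$. If $c=0$, then $\mathbb E[U]\le k$ and $\mathbb P(U\le k)\ge1/2-o(1)$. The second inequality follows in both cases. □

For a piecewise continuous function $\gamma$ on $[0,1]$ with values in a compact subset of $(0,\infty)$, set
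$$I(\gamma)=\max_{0\le c\le1}\Big\{\int_0^1\log\Big(1+\frac c{\gamma(z)}\Big)dz-c\Big\}.$$
For a constant $\gamma<1$ this equals $\varphi(\gamma)$. We also write $\gamma$ for the vector $(\gamma(j/k))_{j<k}$. The Riemann sums converge uniformly in $c$, so $J(\gamma)=kI(\gamma)+o(n)$.

The total rate integrated over successive holding times gives independent standard exponential variables. Every chain in $\mathcal M_n$ therefore satisfies
$$e^{-kI(\alpha)+o(n)}=h(\alpha)\le y\le h(\beta)=e^{-kI(\beta)+o(n)}. \tag{4}$$
Condition 1 gives $I(\beta)>0$, so the event is rare.

Let $\gamma_x$ equal $\alpha$ on $[0,x)$ and $\beta$ on $[x,1]$. Let $H(u)=-u\log u-(1-u)\log(1-u)$. Our exponents are defined by
$$G(x)=\mu\big(I(\alpha)-I(\gamma_x)\big),\qquad \Delta=G(0),\qquad \chi=\max_{0\le x\le1}\min\{H(\mu x),G(x)\}. \tag{5}$$
On the exponential scale, $e^{nG(x)}$ is the factor gained by switching from the lowest to the highest rates at level $xk$, and $e^{nH(\mu x)}$ is the number of states on that level.

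The function $G$ is continuous and nonincreasing, with $G(1)=0$. The maximizing $c$ for $I(\beta)$ is positive, so lowering $\beta$ on an interval strictly increases $I$. It follows that $0<\chi\le\Delta$ unless $\alpha\equiv\beta$, and that $\chi<\Delta$ if $\alpha(0)<\beta(0)$.

The next lemma shows that switching gains most when the earlier rates are lowest. Its proof is an exchange argument of the kind used by Topkis (1978).

**Lemma 2.** Split the vectors $\alpha=(\alpha',\alpha'')$ and $\beta=(\beta',\beta'')$ after $\ell$ entries. If $u\ge\alpha'$ componentwise, then
$$J(u,\alpha'')-J(u,\beta'')\le J(\alpha',\alpha'')-J(\alpha',\beta'').$$

*Proof.* For suitable $c_1,c_2\ge0$,
$$J(u,\alpha'')+J(\alpha',\beta'')=\Lambda((u,\alpha''),c_1)+\Lambda((\alpha',\beta''),c_2).$$
For $a\le b$, the difference $\log(1+c/a)-\log(1+c/b)$ is nondecreasing in $c$. If $c_1\ge c_2$, exchanging $u$ and $\alpha'$ therefore does not decrease the right side. If $c_1<c_2$, exchanging $\alpha''$ and $\beta''$ does not decrease it. After either exchange it is at most $J(\alpha',\alpha'')+J(u,\beta'')$. □

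## 3 IMPORTANCE SAMPLING

### 3.1 Additive Measure Change

Let $c$ maximize $\Lambda(\beta,\cdot)$. Simulate the chain with rates $p^i(1+ck/p)$ until time $S_k\wedge1$. The likelihood ratio formula for point processes (Brémaud 1981, Chapter VI) gives the unbiased *additive estimator*
$$Y=\mathbf 1(S_k\le1)\,e^{ckS_k}\prod_{j=1}^k\frac{p(S_j,M_{S_j-})}{p(S_j,M_{S_j-})+ck}.$$
By (2), $0\le Y\le e^{-J(\beta)}$. Hence, throughout $\mathcal M_n$,
$$\mathbb E[Y^2]\le e^{-J(\beta)}\,y. \tag{6}$$
The path can be generated by thinning a Poisson process of rate $k(1+\max\beta)$. The estimator thus satisfies (3) and has $\mathbb E[N]=O(n)$.

### 3.2 IS Algorithm with Enumeration

For a homogeneous chain, let $\pi=(B_0,\dots,B_{k-1})$ be the first $k$ states visited, and put $r(\pi)=(p(B_j)/k)_{j<k}$. Given $\pi$, the holding times are independent exponential variables, so
$$y=\mathbb E[h(r(\pi))]. \tag{7}$$
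We treat the low levels by dynamic programming and sample the rest. Precomputation on small subsets plays a similar role in the quantum algorithms of Ambainis et al. (2019).

Let $\bar H(u)=H(\min(u,1/2))$. By continuity there is an $x\in[0,1)$ with $\bar H(\mu x)=G(x)$. Evaluating the minimum in (5) at $\min(x,1/(2\mu))$ shows that this common value is at most $\chi$.

Put $\ell=\lfloor xk\rfloor$ and fix $\eta>0$. Form $r^+(\pi)$ by rounding the first $\ell$ entries of $r(\pi)$ up to integer powers of $e^\eta$ and replacing the others by $\beta_\ell,\dots,\beta_{k-1}$. The *type* of a path at a level $j\le\ell$ is the multiset of its first $j$ rounded entries. There are polynomially many types. Since $h$ is symmetric, $h(r^+)$ depends only on the type at level $\ell$. The algorithm is as follows.

- Query all states below level $\ell$. By forward recursion, tabulate the probability of each pair of state and type up to level $\ell$. Compute $y^+=\mathbb E[h(r^+(\pi))]$.
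- Draw a pair at level $\ell$, with its tabulated probability multiplied by $h(r^+)/y^+$. Draw the earlier states backward from the table, and the later states forward from the embedded jump chain.
- Record $Y=y^+h(r(\pi))/h(r^+(\pi))$. Repeat the last two steps and average.

**Proposition 1.** On $\mathcal H_n$, this algorithm gives an unbiased estimate with relative variance at most $1/12$, using at most $e^{(\chi+\eta)n+o(n)}$ queries and real arithmetic operations. Exponentials and random draws count as operations.

*Proof.* The sampled path has density $h(r^+)/y^+$ with respect to the law of $\pi$. By (7), $Y$ is unbiased. Since $r\le r^+$, we have $Y\le y^+$, and so
$$\mathbb E[Y^2]/y^2\le y^+/y\le\max_\pi h(r^+)/h(r).$$
Let $u$ consist of the first $\ell$ entries of $r$. Then $J(r)\le J(u,\alpha'')$ and $J(r^+)\ge J(u,\beta'')-\eta k$. Lemmas 1 and 2 bound the maximum by $e^{nG(x)+\eta k+o(n)}$. Twelve times this number of repetitions suffices.

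The table has at most $e^{n\bar H(\mu x)+o(n)}$ entries. Each value of $h$ takes polynomially many operations, by successive convolution of exponential polynomials. □

## 4 GATED CHAINS

The hard chains run at the bottom of the band unless they pass through a sequence of hidden gates, after which they run at the top. One gate defeats every algorithm that makes too few queries. Several gates force a larger variance, because an unbiased estimator must sometimes find all of them within a single replication.

### 4.1 Construction

Fix an integer $m\ge1$ and $x\in(0,1)$ such that
$$H_m(\mu x)<G(x),\qquad\text{where } H_m(u)=H(u)+u\log m. \tag{8}$$
Take any positive sequence $\varepsilon_n\to0$. Choose positive integers $g=o(n)$ with $g\log(1/\varepsilon_n)/n\to\infty$. Set aside disjoint blocks $F_1,\dots,F_m$ of $g$ components each, called *flags*, and let $R$ be the set of remaining components. Put $\ell=\lfloor xk/m\rfloor$ and $L=m(\ell+g)=xk+o(n)$.

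A *key* is a sequence $A=(A_1,\dots,A_m)$ with $A_1\subset\dots\subset A_m\subset R$ and $|A_s|=s\ell$. The number of keys is
$$W=\frac{|R|!}{(\ell!)^m(|R|-m\ell)!}=e^{nH_m(\mu x)+o(n)}. \tag{9}$$

For a key $A$ and a set $\sigma\subseteq[m]=\{1,\dots,m\}$ of *open gates*, define a chain in $\mathcal H_n$ as follows. The total rate at $B$ is $k\beta_{|B|}$ if $B$ contains every flag, and $k\alpha_{|B|}$ otherwise. It is divided among the components outside $B$ in proportion to these weights:

- A component of $R$ has weight 1.
- A flag in $F_s$ has weight 1 if $s\in\sigma$ and $B\cap R=A_s$. Otherwise it has weight $\varepsilon_n$.

For large $n$ and $|B|<k$, the total weight lies between $(1-\mu)n/2$ and $n-|B|$. Below level $k$, each individual rate thus lies between a constant multiple of $\varepsilon_n$ and a constant, where $\varepsilon_n$ may vanish arbitrarily slowly. The total rate function is the same for all $(A,\sigma)$, so the bounds below hold even if that function is disclosed.

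Write $y(A,\sigma)$ for the tail probability. By symmetry, $y_*=y(A,[m])$ does not depend on $A$.

**Lemma 3.** For large $n$, we have $y(A,\sigma)\le2h(\alpha)$ whenever $\sigma\ne[m]$. Moreover,
$$y_*\ge h(\alpha)\,e^{n(G(x)-H_m(\mu x))+o(n)}.$$

*Proof.* Suppose $s\notin\sigma$. Unless all of $F_s$ is taken in the first $k$ jumps, $r(\pi)=\alpha$. A union bound over the steps at which these flags are taken bounds the exceptional probability by
$$k^g\Big(\frac{2\varepsilon_n}{(1-\mu)n}\Big)^g\le\Big(\frac{2\varepsilon_n}{1-\mu}\Big)^g.$$
This decays faster than any exponential in $n$. The first claim follows from (7).

With all gates open, consider the paths that take the sets $A_1,F_1,A_2\setminus A_1,F_2,\dots,F_m$ in succession. There are $(\ell!\,g!)^m$ such initial segments. Every step uses a component of weight 1, so each segment has probability at least $(n-L)!/n!$. Their total probability is at least $e^{-nH_m(\mu x)+o(n)}$. Along these paths the rates switch at level $L$, so $h(r(\pi))=e^{-kI(\gamma_x)+o(n)}$. Now apply (7) and (5). □

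### 4.2 Variance Bound

**Proposition 2.** Assume (8). For all large $n$, every estimator that is unbiased on $\mathcal H_n$ satisfies, for every integer $K\ge1$,
$$V_n(\mathcal H_n)\ge\frac1{4\cdot8^m}\Big(\frac{K^m}W+\sup_{\mathcal H_n}\mathbb P(N>K)\Big)^{-1}. \tag{10}$$

*Proof.* Let $\omega$ be the random seed, and let $Y(A,\sigma,\omega)$ be the output on the chain $(A,\sigma)$. Choose $A$ uniformly and independently of $\omega$, and set
$$D=\sum_{\sigma\subseteq[m]}(-1)^{m-|\sigma|}\,Y(A,\sigma,\omega).$$
By Lemma 3, $y(A,\sigma)/y_*\to0$ for $\sigma\ne[m]$. Unbiasedness and the Cauchy–Schwarz inequality give, for large $n$,
$$\mathbb E[D]\ge y_*/2,\qquad \mathbb E[D^2]\le4^m\,V_n(\mathcal H_n)\,y_*^2. \tag{11}$$

Say that a query at $B$ *touches* gate $s$ if $B\cap R=A_s$. We claim that $D=0$ unless one of the $2^m$ runs touches every gate. Fix $(A,\omega)$, and let $\Gamma(\sigma)$ be the set of gates touched in the run with $\sigma$. If $\sigma'$ agrees with $\sigma$ on $\Gamma(\sigma)$, induction over the queries shows that the two runs are identical. In particular, $\Gamma(\sigma')=\Gamma(\sigma)$. The subsets of $[m]$ are thus partitioned into subcubes of dimension $m-|\Gamma(\sigma)|$, on each of which $Y$ is constant. The signs cancel on every subcube of positive dimension, which proves the claim.

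Next fix $(\sigma,\omega)$. We count the keys for which the run touches every gate within $K$ queries. Let $t_s\le K$ be the index of the first query touching gate $s$. From $(t_1,\dots,t_m)$ we can replay the run without knowing $A$. Before query $t_s$, the set $A_s$ affects no answer. At query $t_s$, we read it off as $B\cap R$. The indices therefore determine the key, and there are at most $K^m$ such keys.

Summing over $\sigma$ gives
$$\mathbb P(D\ne0)\le2^m\Big(K^m/W+\sup_{\mathcal H_n}\mathbb P(N>K)\Big).$$
Combine this with (11) and the inequality $(\mathbb E[D])^2\le\mathbb P(D\ne0)\,\mathbb E[D^2]$. □

The cancellation step is the standard fact that the depth of a decision tree bounds its polynomial degree; see (Nisan and Szegedy 1994). The counting step is an adaptive version of bounding the number of chains in a small set system, a question studied in (Johnson, Leader, and Russell 2015) and (Andoni et al. 2026).

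## 5 LIMITS OF LOGARITHMIC EFFICIENCY

### 5.1 Optimal Variance

**Theorem 1.** Under Condition 1, every estimator that is unbiased and has subexponential work on $\mathcal H_n$ satisfies
$$\liminf\frac1n\log V_n(\mathcal H_n)\ge\Delta,\qquad \limsup\rho_n(\mathcal H_n)\le1+\frac{I(\beta)}{I(\alpha)}. \tag{12}$$
The additive estimator attains both values as limits, on $\mathcal H_n$ and on $\mathcal M_n$.

*Proof.* The first inequality is trivial if $\Delta=0$. Otherwise fix $q\in(0,\Delta)$. Choose $x_0\in(0,1)$ with $G(x_0)>q$, and then $m$ with $H_m(\mu x_0)>q$. By continuity, some $x\in(0,x_0)$ satisfies $H_m(\mu x)=q<G(x)$.

Apply Proposition 2 with $K=\lceil e^{\eta n}\rceil$. By (3) and (9), the lower limit in (12) is at least $q-m\eta$. Let $\eta\downarrow0$ and then $q\uparrow\Delta$.

For each chain,
$$\frac{\log\mathbb E[Y^2]}{\log y}=2-\frac{\log(\mathbb E[Y^2]/y^2)}{\log(1/y)},$$
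and $\log(1/y)\le kI(\alpha)+o(n)$ by (4). This gives the second inequality.

For the additive estimator, (6) bounds the relative second moment above by $e^{-J(\beta)}/y$. It bounds the efficiency ratio below by $1+J(\beta)/\log(1/y)$. By (4), these bounds match (12). □

### 5.2 Optimal Cost

**Theorem 2.** Under Condition 1,
$$\lim\frac1n\log\kappa_n(\mathcal H_n)=\chi,\qquad \lim\frac1n\log\kappa_n(\mathcal M_n)=\Delta.$$

*Proof.* The upper bounds follow from Chebyshev's inequality. For $\mathcal H_n$, use Proposition 1 and let $\eta\downarrow0$. For $\mathcal M_n$, average copies of the additive estimator.

For the lower bounds, suppose that a reference chain has tail probability $y_0$ and that $W$ alternatives each have tail probability at least $4y_0$. Suppose also that, for each query, at most one alternative answers differently from the reference. Let $\mathbb E_0[N]$ be the expected number of queries on the reference chain. For some alternative, the two runs with a common seed then differ with probability at most $\mathbb E_0[N]/W$. The acceptable outputs for the two chains are disjoint, so
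$$2/3\le1/3+\mathbb E_0[N]/W.$$
The cost is therefore at least $W/3$.

For $\mathcal H_n$, fix $q\in(0,\chi)$. By (5) and continuity, some $x\in(0,1)$ satisfies $H(\mu x)=q<G(x)$. Use §4.1 with $m=1$. The reference chain has its gate closed, and there is one open-gate alternative for each key. Lemma 3 and (9) give a cost of at least $e^{qn+o(n)}$.

For $\mathcal M_n$, fix $q\in(0,\Delta)$. Take the closed-gate chain with $m=g=1$ and $\varepsilon_n=2^{-n^2}$ as reference, so that $y_0\le2h(\alpha)$. Partition $[0,1/k)$ into $W=\lceil e^{qn}\rceil$ equal intervals. Each alternative gives the flag weight 1 in state $\emptyset$ during one of these intervals. It takes the flag during that interval with probability at least $\alpha_0e^{-\alpha_0}/(nW)$. By Lemma 1, its tail probability is at least
$$\frac{\alpha_0e^{-\alpha_0}}{nW}\,h\big((1-1/k)\beta\big)=h(\alpha)\,e^{(\Delta-q)n+o(n)}.$$
The total rates are unchanged, so each query distinguishes at most one alternative. The cost is again at least $W/3$. When $\chi=\Delta=0$, both lower bounds are trivial. □

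The tail condition (3) matters in Theorem 1. Run the algorithm of §3.2 with probability equal to the reciprocal of its work, rescale its output, and return zero otherwise. This estimator has bounded expected work and $V_n(\mathcal H_n)\le e^{(\chi+\eta)n+o(n)}$. Theorem 2 shows that such devices cannot restore logarithmic efficiency.

**Corollary 1.** Consider constant bands $[a_n,b_n]$ with $\liminf a_n>0$ and $\limsup b_n<1$. An unbiased estimator with expected work $e^{o(n)}$ and $\rho_n\to2$ on the corresponding classes exists if and only if (1) holds. The same is true for their homogeneous subclasses.

*Proof.* By (6) and Lemma 1, the additive estimator has $\rho_n\ge1+\varphi(b_n)/\varphi(a_n)-o(1)$. This proves sufficiency.

Conversely, $\log(1/y)=O(n)$, so $\rho_n\to2$ implies $V_n=e^{o(n)}$. Averaging then gives cost $e^{o(n)}$. If (1) fails, then along a subsequence the bands contain a fixed interval $[\alpha,\beta]$ with $\alpha<\beta$. That band has $\chi>0$, which contradicts Theorem 2. □

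The exponent $\chi$ also applies when the algorithm can read the formula for the rates, subject to a standard conjecture. The randomized strong exponential time hypothesis originates in (Impagliazzo and Paturi 2001). It implies that, for every $\eta>0$, no bounded-error algorithm decides satisfiability of CNF formulas with $v$ variables in time $2^{(1-\eta)v}$ times a polynomial in the formula length.

**Corollary 2.** Assume this hypothesis. Let $\mu$ and $0<\alpha<\beta<1$ be rational constants, and let $q<\chi$. Suppose chains in $\mathcal H_n$ are given by Boolean circuits computing their rational rates. Then no algorithm achieves $\mathbb P(|Y-y|\le y/2)\ge2/3$ for all such chains in time $e^{qn}$ times a polynomial in the circuit size.

*Proof.* Choose a rational $x\in(0,1)$ with $q<H(\mu x)<G(x)$. Use §4.1 with $m=g=1$ and $\varepsilon_n=2^{-n^2}$. Given a formula, take the least $n$ with $W\ge2^v$, and identify assignments with the first $2^v$ keys in lexicographic order. Give the flag weight 1 exactly when $B\cap R$ represents a satisfying assignment. A circuit for these rates can be built in polynomial time.

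If the formula is unsatisfiable, then $y\le2h(\alpha)$. If it is satisfiable, the proof of the lower bound in Lemma 3 applies unchanged, and $y$ is exponentially larger. The algorithm would thus decide satisfiability in time $2^{(q/H(\mu x)+o(1))v}$ times a polynomial. □

### 5.3 The Poisson Scheme

Let $r_t=p(t,M_{t-})/k$. The estimator of Giesecke and Shkolnik (2010) simulates with rates $kp^i/p$ and returns $Y=Z_1\mathbf 1(C_1\ge k)$, where
$$Z_t=\exp\Big(k\int_0^{t\wedge S_n}(1-r_s)\,ds\Big)\prod_{j:\,S_j\le t}r_{S_j}.$$
Its second moment is $\mathbb E_{\mathbb P}[Z_1;\,C_1\ge k]$, where $\mathbb P$ is the original law.

**Theorem 3.** Let $0<\alpha<\beta<1$ be constants. The Poisson estimator has the following properties.

(a) If $2\beta-\alpha\le1$, it attains both bounds in (12) on $\mathcal H_n$.

(b) If $2\beta-\alpha>1$, then $\liminf n^{-1}\log V_n(\mathcal H_n)>\Delta$.

(c) In either case, $\liminf n^{-1}\log V_n(\mathcal M_n)>\Delta$.

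*Proof.* Put $d=\beta-\alpha$.

(a) Under $\mathbb P$, the drift of $Z$ before $S_n$ is $k(1-r_t)^2Z_t$. Hence $Z_te^{-k(1-\alpha)^2t}$ is a supermartingale, and
$$\mathbb E[Y^2]\le\mathbb E_{\mathbb P}\big[Z_{S_k}e^{k(1-\alpha)^2(1-S_k)};\,S_k\le1\big].$$
Condition on $\pi$, write $r(\pi)=(r_j)$, and let $c$ maximize $\Lambda(r(\pi),\cdot)$. The equation $\sum_j(r_j+c)^{-1}=k$ gives $c\ge1-\beta\ge d$. Set $c'=c+1-\beta$, so that $c'\ge1-\alpha\ge(1-\alpha)^2$. The conditional expectation is then at most
$$\mathbb E_{\mathbb P}\big[Z_{S_k}e^{kc'(1-S_k)}\mid\pi\big]=e^{kc'}\prod_{j<k}\frac{r_j^2}{2r_j-\beta+c}.$$
The denominators are positive because $c\ge d$. For the same reason $(\beta-r_j)^2\le c(\beta-r_j)$, which rearranges to
$$\frac{r_j^2}{2r_j-\beta+c}\le\frac{\beta r_j}{r_j+c}.$$
The conditional expectation is therefore at most $e^{-k\varphi(\beta)-J(r(\pi))}$. Lemma 1 and (7) give $\mathbb E[Y^2]\le O(\sqrt k)\,e^{-k\varphi(\beta)}y$. We conclude as in Theorem 1.

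For (b) and (c), we use a chain with one flag. If the first jump occurs after time $\theta$, it takes the flag with probability $w$. All other jumps are uniform among the remaining non-flag components, as long as there are any. Without the flag, the total rate is $k\alpha$. To make all rates positive, mix each jump law with the uniform law, giving the latter weight $2^{-n^2}$. Since $Z_1\le e^k$, this changes both moments by superexponentially small amounts, which we ignore.

Let $y'$ and $v'$ be the contributions of flagged paths to the first and second moments when $w=1$. It suffices to show that, for some $\zeta>0$ and all large $n$,
$$y'\ge h(\alpha),\qquad v'/y'\ge e^{-k\varphi(\beta)+\zeta k}. \tag{13}$$
Indeed, the choice $w=h(\alpha)/y'$ gives $y\le2h(\alpha)$ and $\mathbb E[Y^2]\ge wv'$. Hence $\mathbb E[Y^2]/y^2\ge e^{\Delta n+\zeta k}/4$.

(b) Take $\theta=0$ and $\ell=\lfloor\delta k\rfloor$ for a small $\delta>0$. With the flag, let the total rate be $k\alpha$ below level $\ell$ and $k\beta$ from level $\ell$ on. Then $y'\ge h(\alpha)$. Bounding $J$ below by $\Lambda(\cdot,1-\beta)$ in Lemma 1 gives
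$$y'\le e^{-k\varphi(\beta)}\Big(\frac{\alpha}{\beta(1-d)}\Big)^{\ell}.$$

Put $\tau=\beta/(\alpha(1-d))$ and $s=\tau\delta$. Consider the event $\{C_s=\ell-1,\ C_{s+1/k}=\ell,\ C_1=k\}$. On it,
$$Z_1=\alpha^\ell\beta^{k-\ell}e^{k(1-\beta+ds)+O(1)}.$$
Up to a constant factor, its probability is that of independent Poisson variables with means $k\alpha s$ and $k\beta(1-s-1/k)$ taking the values $\ell-1$ and $k-\ell$. Stirling's formula yields
$$\liminf\frac1k\log v'\ge\delta\log(\alpha^2\tau)+(1-\delta)\log\frac{\beta^2(1-\tau\delta)}{1-\delta}+2(1-\beta+d\tau\delta).$$
Expanding at $\delta=0$ and using the value of $\tau$, we get
$$\liminf\frac1k\log\frac{v'}{y'}\ge-\varphi(\beta)+\delta\big(1-\tau(1-2d)\big)+O(\delta^2).$$
The coefficient of $\delta$ equals $d(2\beta-\alpha-1)/(\alpha(1-d))$, which is positive. So (13) holds for small $\delta$.

(c) With the flag, let the total rate be $k\beta$. Choose $\theta>0$ so small that
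$$\psi=\alpha\theta+\varphi(\beta(1-\theta))<\varphi(\alpha).$$
A flagged path has no jump before $\theta$, so $y'\le e^{-k\psi}$. The event $\{C_\theta=0,\ C_{\theta+1/k}=1,\ C_1=k\}$ has probability $e^{-k\psi+o(n)}$. On it, $Z_1=e^{-k\varphi(\beta)+kd\theta+O(1)}$. So (13) holds with $\zeta=d\theta/2$. □

All of these lower bounds concern the worst case over a band. They do not assert that a particular parametric model is hard. The bound on $\kappa_n(\mathcal M_n)$ uses exponentially short time windows. Under smoothness restrictions in time, our results place the cost exponent in $[\chi,\Delta]$ without determining it.

## 6 NUMERICAL EXAMPLES

For a constant band,
$$I(\gamma_x)=x\log(1+c/\alpha)+(1-x)\log(1+c/\beta)-c,$$
where $c>0$ solves $x/(\alpha+c)+(1-x)/(\beta+c)=1$.

Take $\mu=0.2$, $\alpha=0.1$ and $\beta=0.5$. The best efficiency ratio in Theorem 1 is about $1.138$, and $\Delta\approx0.242$. Since $2\beta-\alpha=0.9$, the Poisson scheme attains both values on homogeneous chains. The maximum in (5) occurs at $x\approx0.23$ and gives $\chi\approx0.189$. Enumerating the states with up to about $0.047n$ events therefore lowers the cost exponent from $0.242$ to $0.189$, and no algorithm lowers it further.

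For wide bands, the cost reaches the size of the state space. With constant $\alpha$ and $\beta$, the function $x\mapsto I(\gamma_x)$ is a maximum of affine functions, so $G(x)\ge(1-x)\Delta$. Taking $x=1/(2\mu)$ shows that $\chi=\log2$ whenever
$$(\mu-\tfrac12)\big(\varphi(\alpha)-\varphi(\beta)\big)\ge\log2.$$
In this range, even for homogeneous chains, every constant-factor estimator needs $2^{n-o(n)}$ rate evaluations in the worst case.
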